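# Approximate Inference in Deblurring MRF-MAP Problems: A Kernel Dichotomy for Three or More Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Deblurring is a standard test for inference with non-submodular higher order potentials. We ask which blur kernels allow near optimal inference in polynomial time. We consider square images, a fixed integer kernel or bank of kernels, a fixed number of labels, and arbitrary nonnegative unary potentials. Clique potentials are nonnegative, bounded by a constant, and at least 1 on all but one filter response.

Call a direction *blind* if the kernel erases a nonzero periodic pattern drawn on a single line in that direction. We give a deterministic polynomial time approximation scheme for every kernel with at most one blind direction. For every other kernel, unless P = NP, there is no such scheme with three or more labels, and no finite approximation ratio with four or more. With two labels, we also rule out a scheme for the $k\times k$ averaging kernel for every $k\ge3$.

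## 1. Introduction

Work on non-submodular higher order MRF-MAP problems has mostly followed two routes. The first relaxes the energy and applies flows or message passing [3, 10, 11, 15]. Approximate Cuts (AC) of Arora et al. [3] is of this kind, and is evaluated on binary images blurred by $3\times3$ and $2\times2$ averaging kernels. Such methods supply lower bounds or persistent labels. They do not bound in advance the ratio between the energy found and the optimum.

The second route uses the geometry of the image. Baker's technique [4] gives a polynomial time approximation scheme (PTAS) for maximizing nonnegative pairwise scores on planar graphs [6]. It extends to minimization when any two solutions can be blended cheaply [17]. Deblurring energies need not have this property: the optimum may be tiny compared with the cost of cutting the image into blocks. General planar energies are inapproximable already with three labels [16].

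For deblurring itself, Ordentlich and Roth [18] show that exact maximum likelihood inference can be NP-hard for a fixed kernel. Frosini and Nivat [7] reconstruct binary images from noiseless rectangular window sums. In a related translation invariant setting, Gu, Wang and Kubica [8] give a PTAS for decoding two-dimensional topological codes. We know of no earlier classification of blur kernels by approximability.

We give such a classification for three or more labels, in the model of Section 2. The answer is determined by lines of zeros in the frequency response, and not by clique size. For example, the $3\times3$ averaging kernel has no PTAS unless P = NP, even for binary images. Doubling its central weight gives a kernel which has one.

The algorithm builds on three known ideas. An algebraic argument of Kari and Szabados [13], developed by Kari and Moutot [12], limits the local ambiguity left by a kernel. A flow computation, as in Costantini's phase unwrapping [5], lets us name the remaining possibilities consistently across the image. We then use a shifted dissection in the manner of S. Arora [2]. A blind direction creates an additional difficulty: cuts across it must be paid for in full, so cells can be extremely elongated. A similar asymmetry occurs in rectangle stabbing [14]. We show that a few such cuts reduce the information on each side of a cell to $O(\log n)$ bits.

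Section 2 states the model and the theorem. Sections 3 and 4 develop the algorithm, and Section 5 proves its guarantee. Section 6 proves the hardness results.

## 2. Convolutional Framework

Points of $\mathbb Z^2$ are called *sites*, and distances are in the maximum norm. The pixels form an $n\times n$ square $\Omega$ and take labels in $\{0,\dots,q-1\}$.

A *kernel* is a map $h:\mathbb Z^2\to\mathbb Z^m$ with finite nonempty support $S$. A single blur has $m=1$, and $m>1$ allows a bank of filters. Translate $h$ so that $0\in S$, and write

$$(h*x)(c)=\sum_{a\in S}h(a)\,x(c+a).$$

There is one clique for every site $c$ whose *window* $c+S$ lies in $\Omega$. We minimize

$$E(x)=\sum_{p\in\Omega}D_p(x(p))+\sum_c W_c\big((h*x)(c)\big),\tag{1}$$

and denote the minimum by OPT. All potentials are given as rational tables. The $D_p$ are arbitrary nonnegative functions. Each clique has a *target* $y_c\in\mathbb Z^m$ such that, on the attainable responses $r$,

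$$0\le W_c(r)\le K,\qquad W_c(r)\ge1\ \text{ if } r\ne y_c.\tag{2}$$

The kernel and the numbers $q,K$ are fixed, and hidden constants may depend on them.

After scaling, this model includes absolute and squared error for any rational blur, with noisy observations in any fixed bounded range. Indeed, at most one integer is at distance less than $1/2$ from an observation.

Put $\hat h(\xi)=\sum_a h(a)\xi^a$, where $\xi^a=\xi_1^{a_1}\xi_2^{a_2}$. Multiplying these Laurent polynomials corresponds to composing filters. A primitive vector $v\in\mathbb Z^2$, taken up to sign, is a **blind direction** if $\xi^v-\zeta$ divides every component of $\hat h$ for some root of unity $\zeta$. Equivalently, $h$ annihilates a nonzero periodic array supported on one line of direction $v$.

**Theorem 2.1.** *Fix $h$, $q\ge2$ and $K\ge1$, and consider the energies (1) satisfying (2).*

*(a) If $h$ has at most one blind direction, then for every $\varepsilon\in(0,1)$ a labeling with $E(x)\le(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in time $n^{O(1/\varepsilon^3)}$ times a polynomial in the input length.*

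*(b) If $h$ has at least two blind directions and $q\ge3$, then achieving ratio $1+\varepsilon$ is NP-hard for some $\varepsilon>0$. If $q\ge4$, deciding whether $\mathrm{OPT}=0$ is NP-hard.*

*(c) If $h$ is the all-ones $k\times k$ kernel with $k\ge3$, and $q=2$, then achieving ratio $1+\varepsilon$ is NP-hard for some $\varepsilon>0$.*

The reductions use $W_c(r)=\psi(r-y_c)$ with bounded targets. They work for any fixed rational-valued $\psi$ with $\psi(0)=0$ and $\psi\ge1$ elsewhere. This covers the 0/1 penalty, for which $K=1$, as well as absolute and squared error.

Square averaging and binomial kernels of side at least two have two blind directions. The five-point cross has none. The cross followed by a uniform horizontal motion blur has exactly one.

## 3. Phase Framework

In Sections 3–5, $h$ has at most one blind direction. After a unimodular change of coordinates, that direction, if present, is horizontal. The image becomes a parallelogram. Let $d_0$ be the product of the norms of the coordinate change and its inverse.

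Regard the components of $\hat h$ as Laurent polynomials in $\xi_2$. Let $\hat\varphi\in\mathbb Z[\xi_1]$ be the primitive greatest common divisor of all their coefficients. By Gauss's lemma, $\hat h=\hat\varphi\,\hat g$ for an integer kernel $g$, and $g$ has no blind direction. For a labeling $x$, put

$$z_x=\varphi*x,\qquad\text{so that}\qquad h*x=g*z_x.$$

Each row of $z_x$ depends only on the same row of $x$, and $|z_x|\le B:=q\|\varphi\|_1$. Choose $s\ge1$ so that the supports of $h,g,\varphi$ lie within distance $s$ of the origin.

The next lemma is a uniform local form of the periodicity results in [12, 13]. Its proof uses their dilation argument.

**Lemma 3.1.** *There are constants $\rho\ge P\ge1$ with the following property. Let $u$ be an integer array with $|u|\le2B$ on the square of radius $\rho$ about $p$. If $g*u$ vanishes wherever it is defined, then*

$$u(p+Pe_1)=u(p+Pe_2)=u(p).$$

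*Proof.* First suppose that $u$ is defined on all of $\mathbb Z^2$. Let $f=\sum_a f_a\xi^a$ be a nonzero component of $\hat g$, with $t$ monomials, and put $r=(2B\|f\|_1)!$.

Suppose $f(\xi_1^j,\xi_2^j)$ annihilates $u$, and let $\ell$ be a prime not dividing $r$. We have

$$f(\xi_1^{j\ell},\xi_2^{j\ell})\equiv f(\xi_1^j,\xi_2^j)^\ell\pmod\ell.$$

Applying the left side to $u$ therefore gives multiples of $\ell$. Their absolute values are at most $2B\|f\|_1<\ell$, so they vanish. By induction, $f(\xi_1^j,\xi_2^j)$ annihilates $u$ for every positive $j$ coprime to $r$.

Let $J$ be the ideal of complex Laurent polynomials generated by the components of $\hat g$ and by these dilations for $j=1+ir$, $0\le i<t$. A common zero $\xi\in(\mathbb C^*)^2$ satisfies

$$\sum_a f_a\xi^a(\xi^{ra})^i=0\qquad(0\le i<t).$$

The Vandermonde determinant forces $\xi^{ra}=\xi^{ra'}$ for two distinct exponents of $f$. So $\xi$ lies on one of finitely many curves $\xi^v=\zeta$, with $v$ primitive and $\zeta$ a root of unity. Since $g$ has no blind direction, some component of $\hat g$ restricts to a nonzero one-variable Laurent polynomial on each such curve. Hence $J$ has finitely many common zeros.

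By the Nullstellensatz, $J$ contains a nonzero polynomial in $\xi_1$ alone and one in $\xi_2$ alone. Thus the rows and the columns of $u$ satisfy fixed linear recurrences, which can be run in both directions. As $u$ takes values in a fixed finite set, they have a common period $P$ independent of $u$.

Finally, if no radius $\rho$ worked, counterexamples of growing radius centered at the origin would have a pointwise convergent subsequence. Its limit would contradict the global statement. ∎

Call $p$ *deep* if the square of radius $\rho+s$ about it lies in $\Omega$. For each deep $p$, search for an integer array $z$ on the square of radius $\rho$ with $|z|\le B$ and $g*z=y$ wherever defined. If one exists, set

$$\omega_i(p)=z(p+Pe_i)-z(p)\qquad(i=1,2).$$

By Lemma 3.1, this does not depend on the choice of $z$. If none exists, set $\omega_i(p)=0$.

The *reference array* $\bar z$ is an integer array with $|\bar z|\le B$ minimizing

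$$\sum_{p\text{ deep}}\ \sum_{i=1}^2\big|\bar z(p+Pe_i)-\bar z(p)-\omega_i(p)\big|.\tag{3}$$

This is the dual of a minimum cost flow problem. Its constraint matrix is totally unimodular, so $\bar z$ can be computed in polynomial time.

Fix an integer $b\ge\max(2s,P+d_0)$. Remove a margin of constant width from the original square, leaving a set $\Omega^\circ$ such that every site within distance $b$ of $\Omega^\circ$ is deep. Sites of $\Omega^\circ$ are *interior*. Other sites within distance $b$ of $\Omega$ are *border* sites. Every row contains $O(1)$ border sites, apart from $O(1)$ *exceptional* rows along horizontal sides of $\Omega$.

The **phase** of $x$ at an interior site $p$ is the array, $P$-periodic in both coordinates, that agrees with $z_x-\bar z$ within distance $b$ of $p$. If no such array exists, we write $\bot$. The set $\Theta$ of possible phases has size at most $(4B+1)^{P^2}$.

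Small images can be solved exhaustively, so assume that $\Omega^\circ$ has side at least $n/2$. Take a power of two $N=O(n)$ and translate so that $\Omega\subseteq[0,N)^2$. Put $G=[0,N)\times[-N,2N)$. Repeated reflection in the sides of $\Omega^\circ$, in the original coordinates, gives a map $\pi:G\to\Omega^\circ$ which fixes $\Omega^\circ$.

**Lemma 3.2.** *Let $x^*$ be optimal, let $\theta(p)$ be its phase at $\pi(p)$, and put $A=\theta^{-1}(\bot)$. Then $|A|=O(\mathrm{OPT})$, and adjacent sites of $G\setminus A$ have the same value of $\theta$.*

*Proof.* By (2), $x^*$ misses at most OPT targets. So $z_{x^*}$ has only $O(\mathrm{OPT})$ nonzero terms in (3), each at most $4B$. By optimality and integrality, $\bar z$ also has $O(\mathrm{OPT})$ nonzero terms. An interior site has phase $\bot$ only if one of these terms occurs within distance $b$. Every site has $O(1)$ preimages under $\pi$, which gives the bound on $|A|$.

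Adjacent sites have images at distance at most $d_0$. The squares of radius $b$ about these images share a $P\times P$ block, and that block determines the phase. ∎

**Lemma 3.3.** *Let $p=(i,t)$. Suppose that $p$ is interior and $x',x''$ have the same phase in $\Theta$ there, or that $p$ is a border site and they agree within distance $b$ of it. Let $x$ equal $x'$ on rows at or above $t$, and $x''$ on the other rows. Then $x,x',x''$ have the same response on every clique $(i,t')$ with $|t'-t|\le s$.*

*Proof.* The border case follows from $b\ge2s$. In the interior case, $z_{x'}=z_{x''}$ within distance $b$ of $p$. Each row of $z_x$ is a row of one of these two arrays, so all three agree there. Now apply $g$. ∎

Thus two labelings can be joined along a row even if they differ at many pixels, provided that their phases agree.

## 4. Plan Construction and Algorithm

Let $\delta$ be a sufficiently small power of $1/2$, of order $\varepsilon$, and put $H_0=4/\delta>2s$. If $N<H_0$, exhaustive search meets the time bound, so assume $N\ge H_0$. Logarithms are to base two. Set

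$$R_1=\big\lceil\delta^{-2}\sqrt{\log N}\,\big\rceil,\qquad R_2=\delta^{-2},\qquad \mu_H=\lceil\delta H/\log N\rceil.$$

A *guide of scale $H$* is a piecewise constant map from an interval of columns to $\Theta$ such that:

- it has at most $8R_1+3$ switches, all at multiples of $\mu_H$;
- the switches are covered by at most $8R_2+3$ intervals of length $5H\log N$.

For a shift $\tau\in\{0,\dots,N-1\}$, the root cell is $[0,N)\times[\tau-N,\tau+N)$. A **plan** subdivides it recursively. A cell of height $2H>H_0$ is first divided by any number of vertical cuts of its full height. Each resulting cell is then halved horizontally, say between rows $t-1$ and $t$. We call row $t$ a *line of scale $H$*.

The part of that line in the cell receives a guide of scale $H$. It also receives prescribed labels for the pixels within distance $b$ of its border sites. Both halves inherit these data. Cells of height $H_0$ are *leaves*.

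A shift is *allowed* if no line is an exceptional row. For uniform $\tau$,

$$\Pr[\text{a given row is a line of scale }H]\le1/H.\tag{4}$$

In particular, at least half of the shifts are allowed when $\delta$ is small enough.

A labeling *complies* at an interior site of a line if its phase equals the guide. It complies at a border site if it has the prescribed labels around that site. Other sites impose no condition.

Put $\kappa=(2s+1)^2K$. For a leaf, consider labelings of the pixels within distance $b+s+1$ of it. The *value* of the leaf is the minimum, over these labelings, of the sum of:

- the unary potentials of its pixels;
- the potentials of the cliques $c$ lying in it;
- $\kappa$ for each noncomplying site on its two bounding lines.

The top and bottom of the root carry no conditions. The *cost* of a plan is the sum of its leaf values plus $\kappa$ times the total length of its vertical cuts.

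**Algorithm 1: Inference with at most one blind direction**

1. Compute $\bar z$ from (3).
2. For every allowed shift, compute a plan of minimum cost.
3. Take the cheapest of these plans, and a minimizing labeling for each leaf.
4. Give every pixel the label chosen by its own leaf.

**Lemma 4.1.** *The energy of the output is at most the cost of the chosen plan.*

*Proof.* Unary potentials are counted exactly. For a clique $c$, consider the square of radius $s$ about it. A vertical cut of length $\ell$ passes through at most $(2s+1)^2\ell$ such squares. Its charge pays $K$ for each of them.

Any other square meets one leaf, or two leaves separated by a line $t$. With one leaf, the clique is counted exactly. With two, let $p$ be the site of line $t$ in the column of $c$. If both leaf labelings comply at $p$, Lemma 3.3 shows that the clique is again counted exactly. Otherwise the penalty at $p$ pays $K$ for each of the at most $2s+1$ cliques concerned. ∎

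**Lemma 4.2.** *Algorithm 1 runs in time $N^{O(\delta^{-3})}$ times a polynomial in the input length.*

*Proof.* To specify a guide, first choose its domain and covering intervals. These intervals contain $O(R_2\delta^{-1}\log^2N)$ multiples of $\mu_H$. Then choose the switches among those multiples, and the phases. The number of bits needed is

$$O\big(R_2\log N+R_1\log(R_2\delta^{-1}\log^2N)\big)=O(\delta^{-3}\log N).$$

For an allowed shift, the prescribed labels take $O(1)$ bits per line.

Use dynamic programming over rectangles together with the data on their two bounding lines. A transition makes one vertical cut, or halves the cell and chooses data for the new line. A leaf has height $H_0$ and all its terms have constant range. Its value is therefore found by a left-to-right dynamic program with $q^{O(H_0)}$ states. ∎

## 5. Theoretical Properties

We now construct a cheap plan from $\theta$ and $A$ of Lemma 3.2. Expectations are over a uniform shift. Components of $A$ are taken with respect to 8-adjacency.

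Consider a line of scale $H$ across the full width of $G$. A *run* is a maximal interval of the line disjoint from $A$, so $\theta$ is constant on it. A run is *long* if it has at least $\delta H$ sites. A *change* is a pair of consecutive long runs with different phases.

**Lemma 5.1.** *Between the two runs of a change there is a site belonging to a component of $A$ of size at least $\delta H$.*

*Proof.* Let $p,p'$ be the far ends of the two runs, on row $t$. Every 4-connected path between them meets $A$. In a rectangular grid, a minimal set separating two sites is 8-connected [19]. So a single component $\Gamma$ of $A$ separates them. It contains a site $w$ of row $t$ between the runs.

If $|\Gamma|<\delta H$, every site of $\Gamma$ is at distance less than $\delta H$ from $w$. Then $\Gamma$ misses the columns of $p,p'$ and the row $t+\delta H$. These contain a path from $p$ to $p'$, a contradiction. ∎

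Choose one such site for each change, and call it a *witness*. Witnesses on a line are more than $\delta H$ apart.

Define $\tilde\theta$ on the line as follows. Begin with the phase of the first long run, or with any phase if there is no long run. At each change, switch to the new phase at the witness position rounded up to a multiple of $\mu_H$.

**Lemma 5.2.** *The expected number of sites on all lines with $\tilde\theta\ne\theta$ is $O(\delta|A|)$.*

*Proof.* There are three sources of error.

By (4), each site of $A$ lies on a line with probability at most $2/H_0$.

A run of length $\ell$ is short only on lines of scale $H>\ell/\delta$. This has probability at most $2\delta/\ell$, so the run contributes at most $2\delta$ in expectation. Rows missing $A$ have no short runs, and the other rows have at most $2|A|$ runs altogether.

Finally, rounding affects at most $\delta H/\log N$ sites per change. By (4), the expected number of witnesses at scale $H$ is at most $|A|/H$. There are at most $\log N$ scales. ∎

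It remains to cut the cells so that the restrictions of $\tilde\theta$ are guides. We use a procedure with parameters $\lambda$, $\eta\le1/2$ and $R$. The *box* of a witness at scale $H$ consists of the sites within horizontal distance $\lambda H$ and vertical distance $\lfloor\eta H\rfloor$ of it.

**Algorithm 2: One pass on a cell of height $2H$**

1. Select a maximal set $F$ of witnesses on the middle line whose boxes are pairwise disjoint and contained in the cell.
2. If $|F|<8R$, stop.
3. Otherwise cut between boxes to obtain $\nu=\lfloor|F|/R\rfloor$ cells, each containing between $R$ and $2R$ selected boxes.

Before halving a cell, apply the first pass below to it. Then apply the second pass to each resulting cell.

| Pass | $\lambda$ | $\eta$ | $R$ |
|---|---|---|---|
| 1 | $\delta/4$ | $1/(2\sqrt{\log N})$ | $R_1$ |
| 2 | $\log N$ | $1/2$ | $R_2$ |

In both passes $\lambda H$ is a positive integer. The first pass limits the number of switches, and the second confines them to a few intervals.

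**Lemma 5.3.** *After both passes, $\tilde\theta$ restricted to the middle line of any resulting cell is a guide of scale $H$.*

*Proof.* After a pass, each cell contains at most $8R$ selected witnesses. By maximality, each of its witnesses is within $2\lambda H$ of one of these or of a vertical side.

In pass 1, $2\lambda H=\delta H/2$, so at most $8R_1+2$ witnesses remain in a cell. After pass 2, they are covered by $8R_2+2$ intervals of length $4H\log N$. Rounding moves a switch by less than $\mu_H\le\delta H$. It brings in at most one switch from outside the cell. ∎

**Lemma 5.4.** *For either pass, the expected total length of its cuts, over all cells and scales, is*

$$O\!\left(\frac{|A|}{R}\Big(\frac1\eta+\frac{\eta\log N}{\lambda}+\frac1\delta\Big)\right)=O(\delta|A|).$$

*Proof.* For a selected witness, consider its component in the intersection of $A$ with its box. Call the witness:

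- *tall* if this component reaches the top or bottom row of the box;
- *wide* if it is not tall and the component reaches a side column;
- *enclosed* otherwise.

Suppose the pass divides a cell into $\nu\ge8$ cells. The cuts have total length less than $2H\nu$. Call a new cell *rising* if at least $R/4$ of its selected witnesses reach the top rows of their boxes. Define *falling* in the same way with bottom rows. A cell of neither kind contains at least $R/2$ wide or enclosed witnesses.

*Case 1: more than half of the new cells are rising or falling.* At least $\nu/4\ge2$ of them are then of the same kind. On the same $\lfloor\eta H\rfloor+1>\eta H$ rows, each of these cells has at least $R/4$ sites of $A$ per row.

Consider the potential

$$\Psi=\sum_{\text{current cells }C}\ \sum_{\text{rows }t}\max\big(0,\ |A\cap C\cap\text{row }t|-R/4\big).$$

It starts at most $|A|$, is nonnegative, and never increases under any subdivision. If a row of a cell is divided so that $j\ge1$ parts each contain at least $R/4$ sites of $A$, its contribution falls by at least $(j-1)R/4$. The present cuts therefore decrease $\Psi$ by at least

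$$\eta H\cdot\frac\nu8\cdot\frac R4.$$

So all cuts in Case 1, over all scales, have total length at most $64|A|/(\eta R)$.

*Case 2: at least half of the new cells are of neither kind.* There are at least $\nu R/4$ wide or enclosed witnesses. Charge $8H/R$ to each.

A wide witness requires $\lfloor\eta H\rfloor\ge1$, and its box contains at least $\lambda H$ sites of $A$. Boxes selected on a line in this pass are disjoint. By (4), the expected number of scale $H$ lines within vertical distance $\lfloor\eta H\rfloor$ of a given site is at most $3\eta$. The expected number of wide witnesses at scale $H$ is thus at most $3\eta|A|/(\lambda H)$. Their expected charge over all scales is at most

$$\frac{24\,\eta|A|\log N}{\lambda R}.$$

The box of an enclosed witness contains its entire component $\Gamma$ of $A$. If $\Gamma$ spans $r_\Gamma$ rows, then $r_\Gamma\le H$, and Lemma 5.1 gives $H\le|\Gamma|/\delta$. Each line charges $\Gamma$ at most once. The expected number of scale $H$ lines meeting it is at most $r_\Gamma/H\le1$. Its expected charge is therefore at most

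$$\frac8R\sum_{H\le|\Gamma|/\delta}H\le\frac{16|\Gamma|}{\delta R},$$

since the scales are powers of two.

Summing over components and adding the three bounds gives the first expression. Substituting the parameters of either pass gives $O(\delta|A|)$. ∎

*Proof of Theorem 2.1(a).* At least half of the shifts are allowed. By Lemmas 5.2 and 5.4, some allowed shift has total error and cut length $O(\delta|A|)$. By Lemma 5.3, the construction gives a plan, with prescribed border labels taken from $x^*$.

Using $x^*$ in every leaf shows that this plan costs at most

$$\mathrm{OPT}+O(\kappa\delta|A|)=(1+O(\delta))\,\mathrm{OPT},$$

by Lemma 3.2. Choose $\delta$ to be a sufficiently small multiple of $\varepsilon$, and apply Lemmas 4.1 and 4.2. ∎

## 6. Hardness with Two Blind Directions

Return to the original coordinates, and let $v,w$ be distinct blind directions. Lines in these directions can carry information, and cross one another, without affecting the observation.

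**Lemma 6.1.** *For a blind direction $v$, there is a periodic sequence $\alpha:\mathbb Z\to\{0,\pm1\}$ with $\alpha(0)=1$ such that $h$ annihilates the array equal to $\alpha(j)$ at $jv$ and zero elsewhere.*

*Proof.* Suppose $\xi^v-\zeta$ divides $\hat h$, where $\zeta$ has order $M$. Since $h$ is integral, the same holds for every primitive $M$th root of unity.

For each prime power $\ell^e$ in the factorization of $M$, take the sequence equal to $1$ at $0$, to $-1$ at $\ell^{e-1}$, and to $0$ at all other residues modulo $\ell^e$. Its Fourier expansion uses only primitive $\ell^e$th roots. Let $\alpha$ be the product of these sequences, with $\alpha=1$ if $M=1$. Its expansion uses only primitive $M$th roots, so $h$ annihilates it. ∎

**Lemma 6.2.** *There are constants $T,\rho'$ with the following property. Let $u$ be an integer array with $|u|\le q$ on the square of radius $\rho'$ about $p$. Suppose it vanishes outside two lines $L,L'$ of directions $v,w$, and $h*u=0$ wherever defined. Then, within distance $T(\|v\|+\|w\|)$ of $p$, $u$ is the sum of a $Tv$-periodic array supported on $L$ and a $Tw$-periodic array supported on $L'$. We may require $T$ to be a multiple of any given constant.*

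*Proof.* First suppose $u$ is defined on $\mathbb Z^2$. Far enough along $L$ in direction $-v$, no window meets both lines. There, $h*u=0$ is a fixed finite system of linear recurrences along $L$, at least one of them nontrivial. A nontrivial recurrence can be run in both directions. Since $|u|\le q$, the sequence on this half-line is periodic, with period dividing a constant $T$.

Its periodic extension $\beta$ to $L$ satisfies all the recurrences, so $h*\beta=0$. Define $\gamma$ on $L'$ similarly.

The array $u'=u-\beta-\gamma$ is annihilated by $h$ and is supported on two rays with directions $v,w$. Choose a linear functional which is positive on $v,w$ and injective on $\mathbb Z^2$. If $u'\ne0$, let $p_0$ minimize it on the support of $u'$. Choose $c$ so that $p_0$ maximizes it on $c+S$. Then

$$(h*u')(c)=h(p_0-c)\,u'(p_0)\ne0,$$

a contradiction. Hence $u=\beta+\gamma$.

For the local statement, take counterexamples of growing radius centered at the origin. Pass to a subsequence in which the arrays converge and each line is fixed or leaves every bounded set. The limit contradicts the global statement. ∎

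**Wires.** A *wire* is a segment of direction $v$ or $w$, called a *row* or a *column* respectively. It carries a periodic $\{0,\pm1\}$ pattern $\alpha$ whose extension to the whole line is annihilated by $h$. It has $\sigma\in\{2,3\}$ states. We take $T$ to be a multiple of all pattern periods.

Each construction specifies an integer array $\bar x$ and uses targets $y=h*\bar x$. With $u=x-\bar x$, clique $c$ costs $\psi((h*u)(c))$. Prohibitively large unary costs enforce the following lists.

- Off the wires, $\bar x=0$ and $u=0$.
- At a wire site other than a crossing, $u\in\{0,\alpha,\dots,(\sigma-1)\alpha\}$. Here $\bar x=\sigma-1$ if $\alpha=-1$, and $\bar x=0$ otherwise.
- At crossings, the list and $\bar x$ are specified below.

Wires which do not cross are more than $2\rho'$ apart, and crossings are separated by a sufficiently large constant. Each wire has a *body*. This is a subsegment containing all its crossings with a large constant margin, and staying well over $\rho'$ away from wire ends and the image boundary.

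A wire is *intact* if $h*u=0$ on every window lying within distance $\rho'$ of a site of its body. By Lemma 6.2, $u$ follows one $T$-periodic pattern along the body of an intact wire, away from crossings. At a crossing of two intact wires, $u$ is the sum of their patterns. A clique with $h*u\ne0$ costs at least 1 and destroys the intactness of at most two wires.

*Proof of Theorem 2.1(b).* Let $\Delta$ be a large multiple of $T$. Place rows on the lines $j\Delta w+\mathbb Zv$ and columns on the lines $i\Delta v+\mathbb Zw$. Run them across a square image whose side is linear in the number of wires. Use the patterns of Lemma 6.1, positioned to equal 1 at every crossing, and put $\bar x=0$ at crossings.

Any assignment of states gives an array $u$ by summing state times pattern over the wires, and this array has $h*u=0$. Conversely, an intact wire has a well-defined state: the value of $u$ at noncrossing body sites congruent to its crossings modulo $T$ steps. A list at a crossing therefore restricts the sum of two states. Crossings not mentioned below are unrestricted.

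*Four or more labels.* We reduce from 3-SAT with three distinct variables per clause. Columns have states $\{0,1\}$ and rows have states $\{0,1,2\}$, so every sum is a valid label.

Give each variable two columns, with states $b,b'$, and a row, with state $a$. Impose

$$a+b=1,\qquad a+b'\in\{0,2\}.$$

These constraints are solvable exactly when $b'=1-b$. Thus every literal has a column.

For a clause $\ell_1\vee\ell_2\vee\ell_3$, let $b_1,b_2,b_3$ be the states of the columns of $\ell_1,\ell_2,\neg\ell_3$. Add a row with state $a$ and impose

$$a+b_1\in\{1,2,3\},\qquad a+b_2\in\{0,2\},\qquad a+b_3\in\{0,1,2\}.$$

If $b_2=1$, then $a=1$ works. Otherwise we need $a=0$ and $b_1=1$, or $a=2$ and $b_3=0$. So the constraints are solvable exactly when the clause holds.

At zero energy all wires are intact. Hence $\mathrm{OPT}=0$ if and only if the formula is satisfiable.

*Three or more labels.* We reduce from vertex cover in cubic graphs, which is NP-hard to approximate within some constant greater than 1 [1]. Give each vertex $i$ a row and a column, with states $a_i,b_i\in\{0,1\}$. Impose

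$$a_i+b_i\in\{0,2\}\ \text{ for every vertex }i,\qquad a_i+b_j\in\{1,2\}\ \text{ for every edge }ij.$$

On each row, choose a noncrossing body site where its state is read, and call it a *marker*. Charge $1/2$ if $u\ne0$ there.

A vertex cover $C$ gives energy $|C|/2$. Conversely, given a labeling that respects the lists, take every vertex whose marker is charged or one of whose wires is not intact. This is a vertex cover of size at most $2E(x)$. The reduction therefore preserves approximation ratios. ∎

With two labels, a crossing cannot hold three values. We instead let long wires pass through zeros of each other's patterns, and connect them by short wires.

*Proof of Theorem 2.1(c).* Here $v=(1,0)$ and $w=(0,1)$. Let $[i,j]$ denote the pattern equal to $1$ at residue $i$, to $-1$ at residue $j$, and to $0$ elsewhere, modulo $k$. The averaging kernel annihilates every such pattern. All wires have two states, and all columns have pattern $[0,1]$. Let $\Delta$ be a large multiple of $kT$.

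Given a cubic graph, number its vertices and edges, and lay out the following wires.

- Vertex $j$ has a long row at ordinate $10j\Delta$, with pattern $[0,1]$.
- Edge $i$ has a long column at abscissa $10i\Delta+2$, crossing all long rows.
- For an endpoint $j$ of edge $i$, put $r=0$ if it is the first endpoint and $r=1$ otherwise. Add a short column at abscissa $(10i+2)\Delta+r$, from ordinate $(10j-1)\Delta$ to $(10j+3)\Delta$.
- For the same endpoint, add a short row at ordinate $(10j+2)\Delta$, from abscissa $(10i-1)\Delta$ to $(10i+3)\Delta$, with pattern $[r,2]$.

All wires end well inside the image. Since $k\ge3$, a long row's pattern vanishes where it meets a long column. At those crossings put $\bar x=0$ and allow $u\in\{0,1\}$.

At each other crossing, the sum has three possible consecutive values. By choosing $\bar x$, we can allow either the lower two or the upper two.

Consider one edge. Let $a,a'$ be the states of its two long rows and $b$ the state of its long column. Let $a_1,b_1$ and $a_2,b_2$ be the states of the short row and short column at its two endpoints. Impose

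$$\begin{aligned}
a+b_1&\in\{1,2\},& a_1+b_1&\in\{0,1\},& b-a_1&\in\{-1,0\},\\
b-a_2&\in\{0,1\},& a_2+b_2&\in\{1,2\},& b_2-a'&\in\{-1,0\}.
\end{aligned}$$

These say precisely that

$$1-a\le b_1\le1-a_1\le1-b\le1-a_2\le b_2\le a'.$$

They are solvable exactly when $a+a'\ge1$.

We next account for wire ends. A window meeting a wire's line contains exactly two consecutive nonzero sites of the untruncated pattern, and their signs are opposite. Let $p$ be the last nonzero pattern site at one end of a wire. The windows containing $p$ and the next, omitted, site cost a constant $\gamma_p$ in total if $u(p)\ne0$, and nothing otherwise. Add a unary cost $\gamma_p$ when $u(p)=0$. The ends then contribute a fixed amount $E_0$, linear in the number of vertices.

The same observation shows that, along an intact body away from other wires, consecutive nonzero pattern sites are both on or both off. So an intact wire follows either its full pattern or zero, and has a state.

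Put a marker of cost $1/2$ on each long row. A vertex cover $C$ gives energy $E_0+|C|/2$. Conversely, take a labeling respecting the lists. Select the vertices with charged markers. For each wire that is not intact, also select its vertex or an endpoint of its edge. The result is a vertex cover of size at most $2(E(x)-E_0)$.

Every vertex cover of a cubic graph contains at least half of its vertices. Thus $E_0$ is at most a constant times the minimum cover size. A $(1+\varepsilon)$-approximation of the energy gives a $(1+O(\varepsilon))$-approximation of vertex cover, and the result follows from [1]. ∎

## 7. Conclusion

Assuming P ≠ NP, the energies (1)–(2) with three or more labels have a PTAS exactly when the kernel has at most one blind direction. With four or more labels there is no intermediate case: either every ratio above 1 is achievable in polynomial time, or no finite ratio is.

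For two labels the classification is incomplete. Of the two kernels tested in [3], the $3\times3$ average is settled here, while the $2\times2$ average remains open. Our reductions choose the unary potentials freely, so they do not address the particular unary term used in those experiments. The exponent of the scheme is also large. Whether flow methods such as Generic Cuts [9] and AC can give the same guarantee at practical speed is open.

## References

[1] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 2000.

[2] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *JACM*, 1998.

[3] C. Arora, S. Banerjee, P. Kalra, and S. N. Maheshwari. Fast approximate inference in higher order MRF-MAP labeling problems. In *CVPR*, 2014.

[4] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *JACM*, 1994.

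[5] M. Costantini. A novel phase unwrapping method based on network programming. *IEEE Trans. Geoscience and Remote Sensing*, 1998.

[6] E. Fox-Epstein, R. Levin, and D. Meierfrankenfeld. PTAS for MAP assignment on pairwise Markov random fields in planar graphs. arXiv:1504.01311, 2015.

[7] A. Frosini and M. Nivat. Binary matrices under the microscope: A tomographical problem. *Theoretical Computer Science*, 2007.

[8] S. Gu, L. Wang, and A. Kubica. A polynomial-time approximation scheme for minimum-weight decoding of topological codes. arXiv:2606.18145, 2026.

[9] C. Arora, S. Banerjee, P. Kalra, and S. N. Maheshwari. Generic Cuts: An efficient optimal algorithm for submodular MRF-MAP problems with higher order cliques. In *ECCV*, 2012.

[10] H. Ishikawa. Transformation of general binary MRF minimization to the first-order case. *TPAMI*, 2011.

[11] F. Kahl and P. Strandmark. Generalized roof duality for pseudo-boolean optimization. In *ICCV*, 2011.

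[12] J. Kari and E. Moutot. Nivat's conjecture and pattern complexity in algebraic subshifts. *Theoretical Computer Science*, 2019.

[13] J. Kari and M. Szabados. An algebraic geometric approach to Nivat's conjecture. *Information and Computation*, 2020.

[14] A. Khan, A. Subramanian, and A. Wiese. A PTAS for the horizontal rectangle stabbing problem. In *IPCO*, 2022.

[15] N. Komodakis and N. Paragios. Beyond pairwise energies: Efficient optimization for higher-order MRFs. In *CVPR*, 2009.

[16] M. Li, A. Shekhovtsov, and D. Huber. Complexity of discrete energy minimization problems. In *ECCV*, 2016.

[17] B. F. Mezei, M. Wrochna, and S. Živný. PTAS for sparse general-valued CSPs. In *LICS*, 2021.

[18] E. Ordentlich and R. M. Roth. Two-dimensional maximum-likelihood sequence detection is NP hard. *IEEE Trans. Information Theory*, 2011.

[19] Á. Timár. Boundary-connectivity via graph theory. *Proc. AMS*, 2013.
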